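# Marginal treatment effects without instruments or tuning parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without an instrument, the marginal treatment effect (MTE) can be identified from nonlinearity in the propensity score. We ask how much precision a given propensity score permits, and we answer for every design. To linearity and conditional mean independence we add only a bound on the conditional variance of the potential outcomes. This bound limits both the noise and the roughness of the selection correction, so it cancels from the bias–variance trade-off and leaves a closed-form MTE estimator with no tuning parameter. Given the propensity score, every weighted average of this estimator has worst-case root mean squared error within a factor 2.34 of the best attainable, at every sample size, whether or not the average is identified. Under a density condition, a probit or logit first step costs only a bounded factor. We also obtain necessary and sufficient conditions for consistency and for root-$n$ estimation of the slopes. When identification comes from an inflection point with zero derivative, the minimax rate for the slope is $n^{-1/8}$ if the propensity score is known and $n^{-1/14}$ if it is not.

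## 1 Introduction

The marginal treatment effect (MTE) of Heckman and Vytlacil (2005) describes how the gain from a treatment varies with unobserved resistance to taking it. The usual causal parameters are weighted averages of it. Its identification normally rests on an instrumental variable (IV). Pan, Wang, Zhang, and Zhou (2024, henceforth PWZZ) showed that a nonlinear propensity score can replace the IV when the potential outcomes are linear in the covariates and satisfy conditional mean independence. With one continuous covariate, a single stationary point of the propensity score meets their nonlinearity condition.

That condition either holds or fails, whereas some propensity scores should be far more informative than others. We therefore ask how accurately the weighted averages of the MTE can be estimated from a given set of covariates and propensity scores. The answer starts from an identity. Viewed as a function of the odds against treatment, the selection correction has an integrated squared derivative equal to the part of the outcome variance explained by resistance. A bound on the outcome variance thus controls both roughness and noise. The appropriate amount of smoothing depends on the ratio of these two, so the model itself fixes it.

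The price is that our guarantees concern the worst case under a variance bound. Further smoothness, or full independence of errors and covariates, may permit more accuracy. We also treat averages of the MTE with square-integrable weights, including kernel averages, rather than its value at a single point.

We obtain three groups of results. First, one estimated MTE curve is nearly minimax for all such averages at once, in finite samples and for every design (Theorem 2). The covariates may be discrete or continuous, instruments may be present or absent, and the target need not be identified. A parametric first step changes the bound by a factor that is bounded in probability (Theorem 4). Second, the estimator is consistent exactly when the target is identified, and we characterize identification and root-$n$ estimability (Theorems 1 and 3). Third, we find the minimax rates delivered by a stationary point of a monotone propensity score, both known and unknown (Theorem 5).

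Identification through a nonlinear propensity score was developed by Escanciano, Jacho-Chávez, and Lewbel (2016). The closest estimation results are those of PWZZ, who adapt Ahn and Powell (1993), of Pan and Zhang (2024), and of Kim and Lee (2026), who attain the semiparametric efficiency bound for the slopes. These papers allow a nonparametric first step. They work in the root-$n$ regime for the slopes and require smoothness conditions and tuning parameters. With a linear selection index and independent errors, Chamberlain (1986) established identification at infinity, and Honoré and Hu (2020) derived identified sets. Song (2026) found the minimax slope rate in the parametric Gaussian model. For the intercept, Heckman (1990) and Andrews and Schafgans (1998) require a threshold, while Goh (2018) and Pan (2023) choose bandwidths under smoothness at the boundary. These regimes have been studied separately, and our risk bound applies across all of them.

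Our method draws on optimal recovery. Penalized least squares is known to be minimax among linear estimators over ellipsoids (Li, 1982; N. Heckman, 1988), and linear estimators are nearly minimax under Gaussian noise (Donoho, 1994; Armstrong and Kolesár, 2018). In that theory the researcher supplies the smoothness constant, and the noise is unrelated to the regression function. Here the model supplies the constant, and the unknown function also generates noise, which the lower bound must account for. We take the view of causal parameters as linear functionals from Mogstad, Santos, and Torgovitsky (2018). The idea that outcome dispersion limits the dispersion of marginal responses appears in Marx (2024), who used it for identified sets in the IV model.

Section 2 sets out the model, Section 3 treats identification, and Section 4 treats estimation. Section 5 applies the results to stationary points, and Section 6 concludes. Proofs are in Appendices A–E, and auxiliary lemmas are in Appendix F.

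## 2 Model

We observe a random sample $(Y_i,D_i,X_i)$, $i=1,\dots,n$, generated by
$$
Y=DY_1+(1-D)Y_0,\qquad D=1\{V\le P\},\qquad P=\pi(X).
$$
The resistance $V$ is uniform on $(0,1)$ and independent of $X$, and $0<\pi(x)<1$. Let $Z=z(X)=(1,W')'\in\mathbb R^q$ be a known vector of regressors with $E[ZZ']$ finite and nonsingular. The model of PWZZ has $W=X$. Omitting a coordinate of $X$ from $W$ gives an IV model. For $d=0,1$ we impose the following.

**Assumption L** (Linearity). *$E[Y_d\mid X]=Z'\theta_d$, where $\theta_d=(\alpha_d,\beta_d')'$.*

**Assumption CMI** (Conditional Mean Independence). *$E[Y_d-Z'\theta_d\mid X,V]=\lambda_d(V)$ for some function $\lambda_d$.*

**Assumption BV** (Bounded Variance). *$\operatorname{Var}(Y_d\mid X)\le\sigma_d^2$ for some $\sigma_d\in(0,\infty)$.*

The first two assumptions are those of PWZZ. We do not impose their nonlinearity or support conditions. A *structure* specifies, for every $x$, a law of $(V,Y_0,Y_1)$ given $X=x$ that satisfies these assumptions. For given $\pi$ and $\sigma=(\sigma_0,\sigma_1)$, let $\mathcal M_\sigma$ be the set of structures.

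Let $L_0^2$ be the space of square-integrable functions on $(0,1)$ with integral zero, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The assumptions imply $\lambda_d\in L_0^2$, $\|\lambda_d\|\le\sigma_d$, and
$$
\Delta^{\rm MTE}(x,v)=E[Y_1-Y_0\mid X=x,V=v]=z(x)'(\theta_1-\theta_0)+\lambda_1(v)-\lambda_0(v).
$$
Our targets are
$$
\tau=\ell_1(\theta_1,\lambda_1)-\ell_0(\theta_0,\lambda_0),\qquad \ell_d(b,\psi)=a_d'b+\langle\omega_d,\psi\rangle, \tag{1}
$$
for given $a_d\in\mathbb R^q$ and $\omega_d\in L_0^2$.

**Example 1.** If $\rho$ is square integrable with $\int_0^1\rho=1$, then $\int_0^1\Delta^{\rm MTE}(x,v)\rho(v)\,dv$ has the form (1) with $a_d=z(x)$ and $\omega_d=\rho-1$. Uniform weights on $(0,1)$, $(0,\pi(x))$, $(\pi(x),1)$, and $(v_1,v_2)$ give the average treatment effect (ATE), the effects on the treated and untreated, and the local average treatment effect. Individual coefficients correspond to $\omega_d=0$.

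From now on we work with the treated arm, and sums over $i$ run over treated observations unless stated otherwise. Objects and results for the untreated arm follow by replacing $(D,P,V)$ with $(1-D,1-P,1-V)$ and reflecting functions of $v$.

Define the odds against treatment and the selection correction by
$$
o(p)=\frac{1-p}{p},\qquad g_\psi(p)=\frac1p\int_0^p\psi(v)\,dv=\langle\psi,k_p\rangle,\qquad k_p(v)=\frac{1\{v\le p\}}{p}-1 .
$$
For $f=(b,\psi)$ in $\mathcal H=\mathbb R^q\times L_0^2$, put $m_f(x)=z(x)'b+g_\psi(\pi(x))$. With $f_1=(\theta_1,\lambda_1)$,
$$
E[Y\mid X,D=1]=m_{f_1}(X),\qquad \operatorname{Var}(Y\mid X,D=1)\le\frac{\sigma_1^2}{P}. \tag{2}
$$
The inequality holds because $P\,E[(Y_1-Z'\theta_1)^2\mid X,D=1]\le\sigma_1^2$. Direct integration gives
$$
\langle k_p,k_{p'}\rangle=\min\{o(p),o(p')\}. \tag{3}
$$
This is the covariance of a Brownian motion indexed by the odds, as in the time change of Doob (1949). Lemma 1 turns it into the identity described in the introduction.

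## 3 Identification

Fix the law of $X$ and the function $\pi$. We call a parameter *identified* if any two structures that generate the same law of $(Y,D,X)$ give it the same value. The constants $\sigma_d$ are arbitrary in this definition. We obtain an explicit criterion in the following case.

**Assumption SI** (Single Index). *$W=X$ and $\pi(x)=F(x'\gamma)$. The support of $X'\gamma$ is a nondegenerate interval $\mathcal T$, on which $F$ is nondecreasing and continuously differentiable. If $X'c$ is almost surely a function of $X'\gamma$, then $c$ is a multiple of $\gamma$.*

**Theorem 1.** *Suppose Assumptions L, CMI, and BV hold.*

*(i) The parameter $\ell_1(f_1)$ is identified if and only if $\ell_1(f)=0$ for every $f\in\mathcal H$ with $m_f(X)=0$ almost surely.*

*(ii) Under Assumption SI, $\beta_1$ is identified if and only if*
$$
\int_{\mathcal T}\frac{F(t)^2}{F'(t)}\,dt=\infty, \tag{4}
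$$
*where $1/0=\infty$. The criterion for $\beta_0$ has $(1-F)^2$ in the numerator.*

Part (i) concerns the whole distribution of the data, although its condition involves only means. The proof constructs two structures with parameters $f$ and $-f$ whose observed outcomes differ only in location.

**Example 2.** Condition (4) unifies two sources of identification. If $F'$ is Lipschitz and vanishes somewhere, the integral diverges at that point. This is the stationary-point condition of PWZZ, their Assumption NL1. If $\mathcal T$ is unbounded above, the integral diverges because $\int_t^{t+s}1/F'\ge s^2$ by the Cauchy–Schwarz inequality. This is identification at infinity, and it does not require $F$ to tend to one.

**Example 3.** Let $X$ be uniform on $[-1,1]$ and $\pi(x)=\frac12+\frac14\operatorname{sgn}(x)|x|^r$ with $r>1$. The origin is stationary for every $r$, yet (4) holds only when $r\ge2$. A stationary point alone is therefore insufficient. The proof in PWZZ also uses differentiability of the selection correction at that point, which excludes the observationally equivalent structures that arise for $r<2$.

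## 4 Estimation

Call $\mathcal D_n=(X_i,D_i)_{i\le n}$ the *design*, and suppose that the $Z_i$ in each arm span $\mathbb R^q$. We first take the propensity scores as known. Our estimator is
$$
(\hat\theta_1,\hat\lambda_1)=\arg\min_{(b,\psi)\in\mathcal H}\ \sum_iP_i\bigl\{Y_i-Z_i'b-g_\psi(P_i)\bigr\}^2+\int_0^1\psi(v)^2\,dv. \tag{5}
$$
The penalty weight is one at every sample size, and $\sigma_1$ does not appear.

Stack the treated observations in $\mathbf Y$ and $\mathbf Z$, and set
$$
\Omega_{ij}=\frac1{\max(P_i,P_j)}-1+\frac{1\{i=j\}}{P_i}.
$$
By (3), the first-order conditions of (5) give generalized least squares and a step function:
$$
\hat\theta_1=(\mathbf Z'\Omega^{-1}\mathbf Z)^{-1}\mathbf Z'\Omega^{-1}\mathbf Y,\qquad
\hat\lambda_1=\sum_i\bigl[\Omega^{-1}(\mathbf Y-\mathbf Z\hat\theta_1)\bigr]_i\,k_{P_i}.
$$
The same fit in the untreated arm completes the estimated MTE curve. Let $\hat\tau$ be the result of substituting the estimates into (1).

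The precision that the design permits is measured by
$$
\mathcal V_1=\sup_{f\ne0}\frac{\ell_1(f)^2}{Q(f)},\qquad Q(f)=\sum_iP_i\,m_f(X_i)^2+\|\psi\|^2,\qquad f=(b,\psi). \tag{6}
$$
Appendix B shows that, equivalently,
$$
\mathcal V_1=\min_{w:\ \sum_iw_iZ_i=a_1}R(w),\qquad R(w)=\Bigl\|\omega_1-\sum_iw_ik_{P_i}\Bigr\|^2+\sum_i\frac{w_i^2}{P_i}. \tag{7}
$$
When $\omega_1=0$, this is $a_1'(\mathbf Z'\Omega^{-1}\mathbf Z)^{-1}a_1$. It can be computed before any outcome is seen. Put
$$
\mathcal R=\sigma_1\sqrt{\mathcal V_1}+\sigma_0\sqrt{\mathcal V_0},\qquad
\operatorname{RMSE}(\tilde\tau)=E[(\tilde\tau-\tau)^2\mid\mathcal D_n]^{1/2}.
$$

**Theorem 2.** *For every propensity score function, every design as above, every $\sigma$, and every target (1),*
$$
\frac{\mathcal R}{\sqrt{2e}}\ \le\ \inf_{\tilde\tau}\sup_{\mathcal M_\sigma}\operatorname{RMSE}(\tilde\tau)\ \le\ \sup_{\mathcal M_\sigma}\operatorname{RMSE}(\hat\tau)\ \le\ \mathcal R .
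$$
*The infimum is over all estimators, including nonlinear ones that use $\sigma$ and are tailored to the target.*

The two ends differ by the factor $\sqrt{2e}<2.34$. Thus $\mathcal R$ measures the strength of identification of each target up to a universal constant. Comparing its values with and without a covariate in $W$ shows what excluding that covariate would be worth.

Given bounds on the $\sigma_d$, Markov's inequality shows that $\hat\tau\pm\mathcal R/\sqrt\alpha$ has coverage at least $1-\alpha$, with no preliminary test of nonlinearity. The interval needs these bounds, but the estimate does not.

**Example 4.** Let $Z=1$, so that all covariates are instruments, and let the target be $E[Y_1]$. Let $H$ be the largest integer such that at least $H$ treated observations have $P_i/(1-P_i)\ge H$. If $H\ge1$, then
$$
\frac1{3H}\le\mathcal V_1\le\frac3H .
$$
For the upper bound, give weight $1/H$ to $H$ such observations in (7). For the lower bound, use $f=(1,-(H+1)k_p)$ with $o(p)=1/(H+1)$ in (6). Then $m_f(X_i)$ lies in $[0,1]$ and is nonzero for at most $H$ treated observations, so $Q(f)\le2H+1$. Hence $H$ is the effective sample size for estimation at infinity, whatever the tails of the design, and (5) attains it without a threshold.

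**Example 5.** Let the target be the ATE at any $x$, and suppose all treated observations have $P_i\le\bar p$. Taking $b=(1,0,\dots,0)'$ and $\psi=-k_{\bar p}/o(\bar p)$ in (6) gives $\mathcal V_1\ge o(\bar p)$. The Head Start application of PWZZ trims the sample at $\bar p=0.6$. If its estimated scores are taken as true, every ATE estimator based on the trimmed sample has worst-case RMSE at least $\sigma_1/\sqrt{3e}>0.35\sigma_1$ over $\mathcal M_\sigma$, whatever the sample size.

The next theorem describes $\mathcal V_1$ in large samples.

**Theorem 3.** *(i) Almost surely, $\mathcal V_1$ decreases to a constant as $n\to\infty$. The constant is zero if and only if $\ell_1(f_1)$ is identified.*

*(ii) If $E[\operatorname{Var}(W\mid P)]$ is nonsingular, then $\mathcal V_1=O_p(n^{-1})$ for every target $c'\beta_1$. If it is singular, then $n\mathcal V_1\to\infty$ almost surely for some such target.*

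By Theorem 2, the estimator is therefore consistent for every identified target in either arm. The rank condition in (ii) is the familiar one of Robinson (1988). Here it suffices without any smoothness of $\lambda_1$ or $E[W\mid P]$, and without a density for $P$.

We now replace $P_i$ by estimates $\hat P_i\in(0,1)$ that depend only on $\mathcal D_n$, keeping $(a_d,\omega_d)$ fixed. No sample splitting is needed. Write $\check\tau$ and $\hat{\mathcal V}_d$ for the resulting versions of $\hat\tau$ and $\mathcal V_d$. With $\underline P_i=\min(P_i,\hat P_i)$ and $\overline P_i=\max(P_i,\hat P_i)$, define
$$
C_1=\sup_{0<p<1}\sum_i1\{\underline P_i\le p\le\overline P_i\}\Bigl(\frac{\overline P_i}{\underline P_i}-1\Bigr),\qquad C=\max(C_0,C_1),\qquad\kappa=\bigl(\sqrt C+\sqrt{1+C}\bigr)^2 .
$$

**Assumption P** (Parametric First Step). *$P=F(B'\gamma)$ and $\hat P_i=F(B_i'\hat\gamma)$, where $F$ is the normal or logistic distribution function, $B=B(X)$ is a known vector containing the constant one, and $\hat\gamma-\gamma=O_p(n^{-1/2})$. Moreover, $E|B|^6<\infty$, and there is a constant $\bar c$ such that $E[|B|^41\{B'\gamma\in I\}]\le\bar c\,|I|$ for every interval $I$ of length $|I|$.*

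**Theorem 4.** *For any first step, $\sup_{\mathcal M_\sigma}\operatorname{RMSE}(\check\tau)\le\kappa\mathcal R$ and $\kappa^{-1}\mathcal V_d\le\hat{\mathcal V}_d\le\kappa\mathcal V_d$. Under Assumption P, $\kappa=O_p(1)$.*

The factor $\kappa$ is the same for all targets. Under Assumption P, the feasible estimator therefore attains the minimax order of the known-score problem for each of them, whether the index is linear or nonlinear. The moment conditions hold, for example, when $B$ is bounded and the index has a bounded density. They exclude stationary points of an index with a single continuous covariate of positive density. One can discard a neighborhood of such a point, unless the point is itself the source of identification. We study that case next.

## 5 Application to stationary points

Consider one continuous covariate with a positive density. If the stationary point of PWZZ is a turning point, two covariate values share each nearby propensity score, and Theorem 3 gives the rate $n^{-1/2}$. If $\pi$ is strictly increasing, then $\operatorname{Var}(X\mid P)=0$ and that rate is lost.

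**Assumption SP** (Stationary Point). *$X$ is uniform on $[-1,1]$, $Z=(1,X)'$, and $\pi\in\Pi_r$. For fixed $r>2$ and $A\ge2^{r+1}$, the class $\Pi_r$ consists of the continuously differentiable $\pi:[-1,1]\to[1/4,3/4]$ such that, for some $x_0\in[-1/2,1/2]$,*
$$
A^{-1}|x-x_0|^{r-1}\le\pi'(x)\le A|x-x_0|^{r-1}\quad\text{for all }x.
$$

**Theorem 5.** *Suppose Assumptions L, CMI, BV, and SP hold, and let the target be $\beta_1$.*

*(i) For each $\pi\in\Pi_r$, both $n^{(r-2)/(2r+2)}\sqrt{\mathcal V_1}$ and its reciprocal are $O_p(1)$. With $\pi$ known, the conditional minimax RMSE thus has order $n^{-(r-2)/(2r+2)}$, and (5) attains it.*

*(ii) If $\pi$ is known only to belong to $\Pi_r$, the minimax rate is $\rho_n=n^{-(r-2)/(4r+2)}$. That is, some estimator has error $O_p(\rho_n)$ uniformly over $\Pi_r$ and $\mathcal M_\sigma$, and no estimator has error $o_p(\rho_n)$ uniformly.*

An ordinary inflection point has $r=3$, which gives the rates $n^{-1/8}$ and $n^{-1/14}$. The gap arises because the location of the stationary point must be learned. It shows that the bounded cost in Theorem 4 cannot extend to all nonparametric first steps, whatever estimator is used. The theorem also shows that root-$n$ consistency of the slopes, which PWZZ impose as Assumption E.2(i), does not follow from their identification conditions.

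## 6 Conclusion

In the instrument-free MTE model, a variance bound on the potential outcomes is also a smoothness bound on the selection correction. This yields one tuning-free fit whose weighted averages are nearly minimax in every design, together with a computable measure of what the design can reveal. By that measure, propensity scores that satisfy the same stationary-point condition differ greatly. A turning point gives root-$n$ slopes, an inflection point gives very slow rates, and a stationary point that is too sharp does not identify the slopes.

## References

Ahn, H. and J. L. Powell (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *Journal of Econometrics* 58, 3–29.

Andrews, D. W. K. and M. M. A. Schafgans (1998). Semiparametric estimation of the intercept of a sample selection model. *Review of Economic Studies* 65, 497–517.

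Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32, 189–218.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Doob, J. L. (1949). Heuristic approach to the Kolmogorov–Smirnov theorems. *Annals of Mathematical Statistics* 20, 393–403.

Escanciano, J. C., D. Jacho-Chávez, and A. Lewbel (2016). Identification and estimation of semiparametric two-step models. *Quantitative Economics* 7, 561–589.

Goh, C. (2018). Rate-optimal estimation of the intercept in a semiparametric sample-selection model. arXiv:1710.01423.

Heckman, J. J. (1990). Varieties of selection bias. *American Economic Review* 80, 313–318.

Heckman, J. J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73, 669–738.

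Heckman, N. E. (1988). Minimax estimates in a semiparametric model. *Journal of the American Statistical Association* 83, 1090–1096.

Honoré, B. E. and L. Hu (2020). Selection without exclusion. *Econometrica* 88, 1007–1029.

Kim, D. and Y. J. Lee (2026). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353, July 2026 version.

Li, K.-C. (1982). Minimaxity of the method of regularization of stochastic processes. *Annals of Statistics* 10, 937–942.

Marx, P. (2024). Sharp bounds in the latent index selection model. *Journal of Econometrics* 238. arXiv:2012.02390.

Mogstad, M., A. Santos, and A. Torgovitsky (2018). Using instrumental variables for inference about policy relevant treatment parameters. *Econometrica* 86, 1589–1619.

Pan, Z. (2023). On semiparametric estimation of the intercept of the sample selection model: a kernel approach. arXiv:2302.05089.

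Pan, Z., Z. Wang, J. Zhang, and Y. Zhou (2024). Marginal treatment effects in the absence of instrumental variables. arXiv:2401.17595.

Pan, Z. and Y. Zhang (2024). Locally robust semiparametric estimation of sample selection models without exclusion restrictions. arXiv:2412.01208.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56, 931–954.

Song, Z. (2026). Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749.

## Appendix A. Proof of Theorem 1

(i) If two structures with parameters $f_1$ and $\tilde f_1$ generate the same observed law, then $m_{f_1-\tilde f_1}(X)=0$ almost surely by (2). This proves sufficiency. Conversely, suppose $m_f(X)=0$ almost surely and $\ell_1(f)\ne0$. Apply Lemma 3 with $s=0$, and set $Y_0=0$. The two structures generate the same observed law and have the distinct parameter values $\pm\ell_1(f)$.

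(ii) By (i), $\beta_1$ is unidentified exactly when $c_0+X'c+g_\psi(F(X'\gamma))=0$ almost surely for some $c_0$, $\psi$, and $c\ne0$. Assumption SI makes $c$ a multiple of $\gamma$. After rescaling, and by continuity, the condition says that the function $t\mapsto t$ equals a constant plus $g_\psi\circ F$ on $\mathcal T$ for some $\psi\in L_0^2$. By Lemma 2, this holds exactly when the integral in (4) is finite. For $\beta_0$, apply the result to the index $-X'\gamma$ and the link $t\mapsto1-F(-t)$. ∎

## Appendix B. Proof of Theorem 2

**Upper bound.** Since the $Z_i$ span $\mathbb R^q$ and $|g_\psi(P_i)|\le\sqrt{o(P_i)}\,\|\psi\|$, the function $Q^{1/2}$ is a Hilbert norm equivalent to the product norm on $\mathcal H$. Write $Q(\cdot,\cdot)$ for its inner product.

Call $w$ *feasible* if it depends only on the design and $\sum_iw_iZ_i=a_1$. For feasible $w$ and any $f=(b,\psi)$,
$$
\ell_1(f)=\sum_iw_im_f(X_i)+\Bigl\langle\omega_1-\sum_iw_ik_{P_i},\ \psi\Bigr\rangle. \tag{B.1}
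$$
The Cauchy–Schwarz inequality gives $\ell_1(f)^2\le R(w)Q(f)$, and hence $\mathcal V_1\le R(w)$. Next take $f=f_1$ in (B.1). Its last term is the negative of the bias of $\sum_iw_iY_i$. By $\|\lambda_1\|\le\sigma_1$, (2), and conditional independence of the observations,
$$
E\Bigl[\Bigl(\sum_iw_iY_i-\ell_1(f_1)\Bigr)^2\Bigm|\mathcal D_n\Bigr]\le\sigma_1^2R(w). \tag{B.2}
$$

Let $f_*=(b_*,\psi_*)$ be the Riesz representer of $\ell_1$, so that $\ell_1(f)=Q(f_*,f)$ and $\mathcal V_1=Q(f_*)$. Put $w_i^*=P_im_{f_*}(X_i)$. Matching the terms in $b$ and in $\psi$ in the identity $\ell_1(f)=Q(f_*,f)$ shows that $w^*$ is feasible and that $\psi_*=\omega_1-\sum_iw_i^*k_{P_i}$. Thus $R(w^*)=Q(f_*)=\mathcal V_1$, which proves (7).

The minimizer $\hat f_1$ of (5) satisfies $Q(\hat f_1,f)=\sum_iP_iY_im_f(X_i)$ for all $f$. Taking $f=f_*$ gives $\ell_1(\hat f_1)=\sum_iw_i^*Y_i$. By (B.2), its root mean squared error is at most $\sigma_1\sqrt{\mathcal V_1}$. Minkowski's inequality combines the two arms.

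**Lower bound.** Fix the design. If $\mathcal V_1>0$, apply Lemma 3 with
$$
f=(b,\psi)=\frac{\sigma_1f_*}{\sqrt{2\mathcal V_1}},\qquad s^2=2\sum_iP_im_f(X_i)^2 .
$$
Then $2\|\psi\|^2+s^2=2Q(f)=\sigma_1^2$, so both $Y_1^+$ and $Y_1^-$ satisfy Assumption BV. They give $\ell_1$ the values $\pm\sigma_1\sqrt{\mathcal V_1/2}$.

The affinity of two laws with densities $p_+$ and $p_-$ is $\int\sqrt{p_+p_-}$. For $s>0$, the product laws $\bigotimes_iN(\pm m_f(X_i),s^2/P_i)$ have affinity
$$
\exp\Bigl\{-\sum_i\frac{P_im_f(X_i)^2}{2s^2}\Bigr\}=e^{-1/4}.
$$
Convolution with a common law cannot reduce affinity. By Lemma 3, the two conditional laws of the treated outcomes therefore have affinity at least $e^{-1/4}$. If $s=0$, these laws coincide. If $\mathcal V_1=0$, take $Y_1^\pm=0$.

Construct $Y_0^\pm$ in the same way with independent auxiliary variables, and pair $Y_1^\pm$ with $Y_0^\mp$. This gives two structures in $\mathcal M_\sigma$ with $\tau=\pm t$, where $t=\mathcal R/\sqrt2$. Their conditional laws of all outcomes, with densities $p_\pm$, have affinity at least $e^{-1/2}$. For any estimator $\tilde\tau$,
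$$
\frac12\int\bigl\{(\tilde\tau-t)^2p_++(\tilde\tau+t)^2p_-\bigr\}\ \ge\ 2t^2\int\frac{p_+p_-}{p_++p_-}\ \ge\ t^2\Bigl(\int\sqrt{p_+p_-}\Bigr)^2\ \ge\ \frac{\mathcal R^2}{2e}.
$$
The first step minimizes the integrand pointwise, and the second is the Cauchy–Schwarz inequality. ∎

## Appendix C. Proof of Theorem 3

(i) Write $Q_n$ for $Q$ and let $\mathcal K_n=\{f:Q_n(f)\le1\}$. Almost surely the treated $Z_i$ eventually span $\mathbb R^q$. From then on the sets $\mathcal K_n$ are weakly compact and decreasing, and $\sqrt{\mathcal V_1}=\max_{\mathcal K_n}\ell_1$. A weak cluster point of the maximizers belongs to every $\mathcal K_n$. Hence $\sqrt{\mathcal V_1}$ decreases to the maximum of $\ell_1$ over $\bigcap_n\mathcal K_n$.

Let $S$ be the support of $(Z,P)$ in $\mathbb R^q\times(0,1)$. Almost surely all observations lie in $S$, and every neighborhood of every point of $S$ contains infinitely many treated observations. The function $(z,p)\mapsto z'b+g_\psi(p)$ is continuous. If it is nonzero somewhere on $S$, then $Q_n(f)\to\infty$. Otherwise $Q_n(f)=\|\psi\|^2$ for all $n$. Therefore
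$$
\bigcap_n\mathcal K_n=\{f=(b,\psi):\ m_f(X)=0\text{ almost surely},\ \|\psi\|\le1\}.
$$
This set is nonrandom, and Theorem 1(i) completes the proof.

(ii) Let $\tilde W=W-E[W\mid P]$. If $E[\operatorname{Var}(W\mid P)]$ is nonsingular, so is $\Sigma=E[P^2\tilde W\tilde W']$. For all $i\le n$, set $u_i=D_iP_i\tilde W_i/n$. Since $E[D\tilde W\mid P]=0$, the $u_i$ are independent with mean zero. For each coordinate $j$, so are the $L_0^2$-valued variables $u_{ij}k_{P_i}$. Taking expectations and using $\|k_p\|^2=o(p)$ gives
$$
\Bigl|\sum_iu_i\Bigr|^2+\sum_j\Bigl\|\sum_iu_{ij}k_{P_i}\Bigr\|^2+\sum_i\frac{|u_i|^2}{P_i}=O_p(n^{-1}).
$$
Subtract $\sum_iu_i$ from the vector assigned to the first treated observation. That observation does not change with $n$, so the displayed bound still holds, and now $\sum_iu_i=0$. The law of large numbers gives $\Sigma_n=\sum_iu_iW_i'\to_p\Sigma$. With probability tending to one, the weights $w_i=c'\Sigma_n^{-1}u_i$ are defined and feasible for $c'\beta_1$. They satisfy $R(w)=O_p(n^{-1})$, and (7) applies.

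In the singular case, $c'W=\varphi(P)$ almost surely for some $c\ne0$ and some $\varphi$ with $E[\varphi(P)^2]<\infty$. Given $\epsilon>0$, choose a smooth $g$ with compact support in $(0,1)$ such that $E[(\varphi(P)+g(P))^2]<\epsilon$. Then $g=g_\psi$ for $\psi(p)=(pg(p))'\in L_0^2$. For $f=((0,c')',\psi)$, the strong law gives $\lim Q_n(f)/n<\epsilon$. By (6), the target $c'\beta_1$ has $\liminf n\mathcal V_1\ge|c|^4/\epsilon$. Let $\epsilon$ tend to zero along a sequence. ∎

## Appendix D. Proof of Theorem 4

**Finite-sample bound.** Let $I_i$ be the interval between $o(P_i)$ and $o(\hat P_i)$, so that $\overline P_i|I_i|=\overline P_i/\underline P_i-1$. Omitting intervals of length zero, the Cauchy–Schwarz inequality gives, for every $u>0$,
$$
\Bigl(\sum_i|w_i|1_{I_i}(u)\Bigr)^2\le\Bigl(\sum_i1_{I_i}(u)\overline P_i|I_i|\Bigr)\sum_i\frac{w_i^21_{I_i}(u)}{\overline P_i|I_i|}\le C\sum_i\frac{w_i^21_{I_i}(u)}{\overline P_i|I_i|}.
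$$
Integrating and applying Lemma 1,
$$
\Bigl\|\sum_iw_i(k_{P_i}-k_{\hat P_i})\Bigr\|^2\le C\sum_i\frac{w_i^2}{\overline P_i}.
$$
Also $1/P_i\le(1+C)/\hat P_i$. Let $\hat R$ denote $R$ evaluated at the estimated scores, and write $\hat R(w)=s_1^2+s_2^2$ for its two terms in (7), with $s_1,s_2\ge0$. Then
$$
\sqrt{R(w)}\le\bigl\{(s_1+\sqrt C\,s_2)^2+(1+C)s_2^2\bigr\}^{1/2}\le(\sqrt{1+C}+\sqrt C)\sqrt{\hat R(w)} .
$$
Thus $R\le\kappa\hat R$, and by symmetry $\hat R\le\kappa R$. Minimizing over feasible weights gives the comparison of $\hat{\mathcal V}_1$ and $\mathcal V_1$.

The plug-in estimator uses the feasible weights $\hat w$ that minimize $\hat R$. Hence
$$
R(\hat w)\le\kappa\hat R(\hat w)\le\kappa\hat R(w^*)\le\kappa^2\mathcal V_1 .
$$
Applying (B.2) in both arms gives the risk bound.

**Parametric first step.** Fix $M$ and put $\delta=Mn^{-1/2}$. Consider the event on which $|\hat\gamma-\gamma|\le\delta$ and $\max_{i\le n}|B_i|\le n^{1/6}$. By Assumption P, its probability is arbitrarily close to one when $M$ and then $n$ are large.

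Both links satisfy $0<(\log F)'(t)\le1+|t|$, and $|B_i|\ge1$. On this event, for large $n$,
$$
|\log\hat P_i-\log P_i|\le(2+|\gamma|)\,\delta|B_i|^2\le1 .
$$
Since $e^x\le1+2x$ on $[0,1]$, it follows that $C_1\le2(2+|\gamma|)\sup_t\sum_{i=1}^n\xi_i(t)$, where the sum is over all observations and
$$
\xi_i(t)=\delta|B_i|^2\,1\{|B_i|\le n^{1/6},\ |B_i'\gamma-t|\le\delta|B_i|\}.
$$
These variables lie in $[0,\epsilon_n]$ with $\epsilon_n=Mn^{-1/6}$. Splitting according to $2^j\le|B_i|<2^{j+1}$ gives
$$
nE[\xi_i(t)]\le n\delta\sum_{j\ge0}4^{-j}\,\bar c\,2^{j+2}\delta=8\bar cM^2 .
$$
Because $E[e^{\xi_i(t)/\epsilon_n}]\le\exp(2E[\xi_i(t)]/\epsilon_n)$, for fixed $t$ a sum of at most $n$ of these variables exceeds $16\bar cM^2+1$ with probability at most $e^{-1/\epsilon_n}$.

The supremum over $t$ is attained at one of the left endpoints $B_i'\gamma-\delta|B_i|$. For each $i$, condition on $X_i$ and apply the last bound to the other $n-1$ observations. The supremum is then at most $16\bar cM^2+1+\epsilon_n$, except on an event of probability at most $ne^{-1/\epsilon_n}\to0$. Hence $C_1=O_p(1)$. Since $1-F(t)=F(-t)$, the same argument gives $C_0=O_p(1)$. ∎

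## Appendix E. Proof of Theorem 5

Constants in this appendix depend only on $r$, $A$, and $\sigma_1$.

Take two intervals $J_-$ and $J_+$ separated by a gap of at least $h$. Suppose they contain $n_-$ and $n_+$ treated observations, and that $\pi$ varies by at most $\epsilon$ on their convex hull. The ratio of differences of treated means, $(\bar Y_+-\bar Y_-)/(\bar X_+-\bar X_-)$, has weights that are feasible for $\beta_1$. By (3), $\|k_p-k_{p'}\|^2=|o(p)-o(p')|\le16|p-p'|$ for $p,p'\ge1/4$. Averaging over pairs of observations gives
$$
R(w)\le h^{-2}\bigl(16\epsilon+4/n_-+4/n_+\bigr). \tag{E.1}
$$
The treated count in an interval of length $h$ is binomial with mean at least $nh/8$. By Chebyshev's inequality, it falls below $nh/16$ with probability at most $32/(nh)$.

**Part (i).** Let $h=n^{-1/(r+1)}$, $J_-=[x_0-2h,x_0-h]$, and $J_+=[x_0+h,x_0+2h]$. Then $\epsilon=O(h^r)$, so (7) and (E.1) give $\mathcal V_1=O_p(h^{r-2})$.

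For the reverse bound, let $\varphi$ be continuous and piecewise linear, with slope $0$ for $|x-x_0|\le h$, slope $-2$ for $h<|x-x_0|\le2h$, and slope $-1$ elsewhere. Normalize it so that $x+\varphi(x)$ vanishes outside $[x_0-2h,x_0+2h]$. Inside that interval, $|x+\varphi(x)|\le h$. By Lemma 2, $\varphi=c_0+g_\psi\circ\pi$ for some $c_0$ and $\psi$ with
$$
\|\psi\|^2\le8A\int_h^\infty s^{1-r}\,ds=O(h^{2-r}).
$$
For $f=((c_0,1)',\psi)$ we obtain $Q(f)=O_p(nh^3)+O(h^{2-r})=O_p(h^{2-r})$. Since $\ell_1(f)=1$, (6) gives $1/\mathcal V_1=O_p(h^{2-r})$. Theorem 2 yields the remaining claims.

**Part (ii), upper bound.** Divide $[-1,1]$ into consecutive bins $J_j$ of width $h=2/\lceil2n^{1/(2r+1)}\rceil$. Let $N_j$ be the treated count in $J_j$, and let $\hat\jmath$ minimize
$$
S_j=\frac{2(N_{j+2}-N_j)}{nh}.
$$
We have $E[S_j]=h^{-1}\int_{J_j}\{\pi(x+2h)-\pi(x)\}\,dx$ and $\operatorname{Var}(S_j)=O((nh)^{-1})=O(h^{2r})$.

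Let $J_{j_0}$ contain $x_0$. Then $E[S_{j_0}]\le2A\,3^{r-1}h^r$, while $E[S_j]\ge2A^{-1}(l/2)^{r-1}h^r$ when $|j-j_0|=l\ge6$. For $l$ above a constant, Chebyshev's inequality gives $\Pr(S_j\le S_{j_0})=O(l^{-2(r-1)})$. These bounds are summable, so $\hat\jmath-j_0=O_p(1)$ uniformly over $\Pi_r$.

Use $J_-=J_{\hat\jmath}$ and $J_+=J_{\hat\jmath+2}$ in (E.1). Then $\epsilon=O_p(h^r)$. Since $nh^2\to\infty$, every bin contains at least $nh/16$ treated observations with probability tending to one. Hence $R(w)=O_p(h^{r-2})$. The weights depend only on the design, so (B.2) and Markov's inequality give an error that is uniformly $O_p(h^{(r-2)/2})=O_p(\rho_n)$.

**Part (ii), lower bound.** Let $h=n^{-1/(2r+1)}$, with $n$ large enough that $4h<1$. Fix a continuously differentiable $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$, vanishes outside $[-4,4]$, and satisfies $|\chi'|\le1/2$. Define
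$$
\pi_\pm(x)=\tfrac12+\tfrac14\operatorname{sgn}(u_\pm(x))\,|u_\pm(x)|^r,\qquad u_\pm(x)=x\mp h\chi(x/h).
$$
The function $u_\pm$ vanishes at $\pm h$ and has derivative in $[1/2,3/2]$. Thus $\pi_\pm'(x)/|x\mp h|^{r-1}$ lies between $r2^{-r}/4$ and $r(3/2)^r/4$. Since $A\ge2^{r+1}$, we have $\pi_\pm\in\Pi_r$ with stationary point $\pm h$.

Put $\varphi_+(x)=\min(x,0)$ and $\varphi_-(x)=-\max(x,0)$, so that $\varphi_+(x)=x+\varphi_-(x)$. Each $\varphi_\pm$ varies only at distance at least $h$ from the stationary point of $\pi_\pm$. By Lemma 2,
$$
\varphi_\pm=c_\pm+g_{\psi_\pm}\circ\pi_\pm,\qquad\|\psi_\pm\|^2\le E_h:=\frac{Ah^{2-r}}{r-2}.
$$
Let $V'$ be uniform and independent of $(X,V)$, and set
$$
\zeta_\pm=\psi_\pm(\pi_\pm(X)V')-g_{\psi_\pm}(\pi_\pm(X)),\qquad t=\frac{\sigma_1}{2\sqrt{E_h}} .
$$
Consider two models, both with $Y_0=0$:
$$
\begin{aligned}
&\pi=\pi_+,&&Y_1=t\{c_++\psi_+(V)+D\zeta_-\};\\
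&\pi=\pi_-,&&Y_1=t\{c_-+X+\psi_-(V)+D\zeta_+\}.
\end{aligned}
$$
Since $E[\zeta_\pm\mid X,V]=0$, both satisfy Assumptions L and CMI, with slopes $0$ and $t$. Moreover, $E[\zeta_\pm^2\mid X]\le E_h/\pi_\pm(X)$ and $\pi_\mp/\pi_\pm\le3$. Hence $\operatorname{Var}(Y_1\mid X)\le4t^2E_h=\sigma_1^2$ in both models.

Given $X$ and $D=1$, the outcome in either model has the law of $t\{\varphi_+(X)+\zeta_+^*+\zeta_-^*\}$, where $\zeta_+^*$ and $\zeta_-^*$ are conditionally independent copies of $\zeta_+$ and $\zeta_-$. The observed laws therefore differ only through their propensity scores.

These scores agree outside $[-4h,4h]$, differ by $O(h^r)$ inside, and lie in $[1/4,3/4]$. The affinity for one observation is consequently $1-O(h^{2r+1})=1-O(1/n)$. The affinity of the two samples stays bounded away from zero, so no test separates the models consistently. An estimator with error $o_p(t)$ under both would provide such a test. Since $t$ is a constant multiple of $\rho_n$, the proof is complete. ∎

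## Appendix F. Auxiliary lemmas

**Lemma 1.** *There is a linear isometry $\mathcal U$ from $L_0^2$ onto $L^2(0,\infty)$ with $\mathcal Uk_p=1_{(0,o(p))}$. In particular,*
$$
g_\psi(p)=\int_0^{o(p)}(\mathcal U\psi)(u)\,du .
$$

*Proof.* By (3), the assignment preserves inner products. The $k_p$ span a dense subspace of $L_0^2$, because a function orthogonal to all of them has $\int_0^p\psi=0$ for every $p$. The indicators $1_{(0,u)}$, $u>0$, span a dense subspace of $L^2(0,\infty)$. The assignment therefore extends to a surjective isometry. The formula follows from $g_\psi(p)=\langle\psi,k_p\rangle$. ∎

**Lemma 2.** *Let $F$ be a nondecreasing, continuously differentiable map from an interval $\mathcal T$ into $(0,1)$. A function $\varphi$ on $\mathcal T$ equals a constant plus $g_\psi\circ F$ for some $\psi\in L_0^2$ if and only if it is locally absolutely continuous and*
$$
\mathcal E(\varphi)=\int_{\mathcal T}\frac{\varphi'(t)^2F(t)^2}{F'(t)}\,dt<\infty,
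$$
*with the conventions $0/0=0$ and $1/0=\infty$. In that case $\psi$ can be chosen with $\|\psi\|^2=\mathcal E(\varphi)$.*

*Proof.* Put $G=o\circ F$, so that $G'=-F'/F^2\le0$. Suppose $\varphi$ has the stated form, and let $\eta=\mathcal U\psi$. Lemma 1 and a monotone change of variables give
$$
\varphi(t_2)-\varphi(t_1)=\int_{t_1}^{t_2}\eta(G(t))G'(t)\,dt .
$$
Hence $\varphi$ is locally absolutely continuous, and $\mathcal E(\varphi)=\int_{\mathcal T}\eta(G)^2|G'|=\int_{G(\mathcal T)}\eta^2<\infty$.

Conversely, if $\mathcal E(\varphi)<\infty$, then $\varphi'=0$ almost everywhere on $\{G'=0\}$. The map $G$ is injective on $\{G'\ne0\}$. Define $\eta(G(t))=\varphi'(t)/G'(t)$ for $t$ in that set, and $\eta=0$ elsewhere. The same change of variables gives $\int\eta^2=\mathcal E(\varphi)$ and shows that $\varphi(t)-\int_0^{G(t)}\eta$ is constant. Take $\psi=\mathcal U^{-1}\eta$. ∎

**Lemma 3.** *For any $f=(b,\psi)\in\mathcal H$ and $s\ge0$, there are potential outcomes $Y_1^+$ and $Y_1^-$ that satisfy Assumptions L and CMI with parameters $f$ and $-f$, and for which $\operatorname{Var}(Y_1^\pm\mid X)\le2\|\psi\|^2+s^2$. Given $X$ and $D=1$, the law of $Y_1^\pm$ is $N(\pm m_f(X),s^2/P)$ convolved with a law that does not depend on the sign.*

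*Proof.* Let $V'$ be uniform on $(0,1)$ and $\varepsilon$ standard normal, independent of each other and of $(X,V)$. Set
$$
Y_1^\pm=\pm\bigl[Z'b+\psi(V)-D\{\psi(PV')-g_\psi(P)\}\bigr]+\frac{Ds\varepsilon}{\sqrt P}.
$$
The terms containing $D$ have mean zero given $(X,V)$, so $E[Y_1^\pm\mid X,V]=\pm\{Z'b+\psi(V)\}$. Furthermore,
$$
\operatorname{Var}(Y_1^\pm\mid X)=\|\psi\|^2+P\operatorname{Var}(\psi(PV')\mid X)+s^2\le2\|\psi\|^2+s^2 .
$$
On $\{D=1\}$,
$$
Y_1^\pm=\pm m_f(X)\pm\{\psi(V)-\psi(PV')\}+\frac{s\varepsilon}{\sqrt P}.
$$
Given $X$ and $D=1$, the variables $V$ and $PV'$ are independent and uniform on $(0,P)$. The term in braces is therefore symmetric about zero, and its sign does not affect the law. ∎
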